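\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}
\allowdisplaybreaks
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Definition}[Theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\eb}{\boldsymbol{e}}
\newcommand{\mb}{\boldsymbol{m}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\dv}{div}

\title[Global Boundary Stabilizability through Memory]{Memory Can Remove the Barrier to Global Boundary Stabilizability of Generalized Burgers-Huxley Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

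\begin{document}

\begin{abstract}
In this paper, we consider the Dirichlet boundary control of the bistable generalized Burgers-Huxley equation with an exponential memory kernel, for large data and large domains. The control acts on the whole boundary, except possibly on an insulated part tangent to the direction of convection. Without memory, when the state $1$ invades the state $0$ in every direction, a barrier prevents controls with values in $[0,1]$ from steering $1$ to $0$ on a large domain. We show that memory can remove this obstruction. We first construct, for every sufficiently long memory, a travelling front in which $0$ invades $1$. Its trace switches the system from $1$ to $0$ on every bounded Lipschitz domain. Under a second condition, which balances the memory against the convection, we then prove global exponential stabilizability around zero, and around small steady states, by controls with values in $[0,1]$. For every exponent of the nonlinearity, both conditions hold on an open set of parameters for which the memoryless equation with the same steady states has a barrier. Finally, for odd exponents, moderate convection and a small threshold, we prove that the barrier survives a short memory whatever the size of the control, and we determine the order of the critical memory length.
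\end{abstract}
\maketitle

\noindent\textbf{MSC Classification (2020).} 93D23 $\cdot$ 93C20 $\cdot$ 35R09 $\cdot$ 35K57 $\cdot$ 35C07

\section{Introduction}

\subsection{Model problem}
Let $\Omega\subset\R^d$, $d\ge1$, be a bounded Lipschitz domain with outward normal $n$. Its boundary is split into a controlled part $\Gamma_1$ and an insulated part $\Gamma_2$, and we write $\Sigma_i=\Gamma_i\times(0,\infty)$. We are concerned with the generalized Burgers-Huxley (GBH) equation with memory studied by Bag, Akram and Mohan \cite{BAM}:
\begin{equation}\label{eq:model}
\left\{
\begin{aligned}
&y_t-\eta\Delta y+ay^\kappa\sum_{i=1}^d\frac{\partial y}{\partial x_i}-\int_0^te^{-\delta(t-s)}\Delta y(s)\,ds=g(y)+f_s\quad\text{in }\Omega\times(0,\infty),\\
&y=u\ \text{ on }\Sigma_1,\qquad \frac{\partial y}{\partial n}=0\ \text{ on }\Sigma_2,\qquad y(0)=y_0,
\end{aligned}\right.
\end{equation}
where
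\[
g(y)=\beta y(1-y^\kappa)(y^\kappa-\gamma).
\]
The parameters satisfy $\eta,\delta,\beta>0$, $a\ge0$, $0<\gamma<1$ and $\kappa\in\N=\{1,2,\dots\}$, and $f_s\in L^2(\Omega)$. The number $1/\delta$ measures the length of the memory. Both $0$ and $1$ are stable zeros of $g$. With $\one=(1,\dots,1)^\top$, we assume throughout that
\begin{equation}\label{eq:geom}
\one\cdot n=0\quad\text{a.e. on }\Gamma_2 .
\end{equation}
This covers every domain controlled on its whole boundary, and every cylinder with axis $\one$ controlled at its two ends.

Set $\eb=\one/\sqrt d$, $\partial_{\eb}=\eb\cdot\nabla$ and $\alpha=a\sqrt d$. In terms of the memory flux $p(t)=\int_0^te^{-\delta(t-s)}\nabla y(s)\,ds$, the problem \eqref{eq:model} is the case $p_0=0$ of
\begin{equation}\label{eq:sys}
\left\{
\begin{aligned}
&y_t=\dv(\eta\nabla y+p)-\alpha y^\kappa\partial_{\eb}y+g(y)+f_s,\qquad p_t=\nabla y-\delta p,\\
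&y=u\ \text{ on }\Sigma_1,\qquad(\eta\nabla y+p)\cdot n=0\ \text{ on }\Sigma_2,\qquad (y,p)(0)=(y_0,p_0).
\end{aligned}\right.
\end{equation}
The state is $X=(y,p)\in\Hc:=L^2(\Omega)\times L^2(\Omega)^d$, and a nonzero $p_0$ represents a past history. A \emph{steady state} is a weak solution $y_\infty\in H^1(\Omega)\cap L^\infty(\Omega)$ of
\begin{equation}\label{eq:steady}
-\Big(\eta+\frac1\delta\Big)\Delta y_\infty+\alpha y_\infty^\kappa\partial_{\eb}y_\infty=g(y_\infty)+f_s,\qquad y_\infty=0\text{ on }\Gamma_1,\qquad\frac{\partial y_\infty}{\partial n}=0\text{ on }\Gamma_2 .
\end{equation}
It gives the equilibrium $X_\infty=(y_\infty,\delta^{-1}\nabla y_\infty)$ of \eqref{eq:sys} with $u=0$.

\begin{Definition}
We call \eqref{eq:sys} \emph{globally exponentially stabilizable} around $y_\infty$ if there are $C,\omega>0$ such that every $X_0=(y_0,p_0)\in\Hc$ admits a control for which all weak solutions satisfy
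\begin{equation}\label{eq:goal}
\|X(t)-X_\infty\|_{\Hc}\le Ce^{-\omega t}\|X_0-X_\infty\|_{\Hc},\qquad t\ge0 .
\end{equation}
\end{Definition}

\subsection{State of the art}
Explicit boundary feedback laws for parabolic equations were designed by Barbu \cite{Bar}, and Munteanu \cite{Mun} adapted them to semilinear heat equations with fading memory. For the GBH equation with memory, interior feedback is treated in \cite{ABM} and boundary feedback in \cite{BAM}. These results are local; in \cite{BAM}, both the steady state and the initial deviation are small. On the unit interval, Neumann feedback laws have been used for the GBH equation without memory \cite{SM}, and they globally stabilize the Burgers equation with memory and no reaction \cite{SK}.

For a bistable reaction on a large domain there is a real obstruction to a global result. Pouchol, Tr\'elat and Zuazua \cite{PTZ}, and Ruiz-Balet and Zuazua \cite{RZ}, studied $y_t=\eta\Delta y+g(y)$ with boundary controls in $[0,1]$. If $\int_0^1g>0$ and the domain is large, there is a nontrivial steady state with zero boundary values, called a \emph{barrier}. By comparison, a solution that starts above it stays above it under every such control. The quasi-static method of Coron and Tr\'elat \cite{CT} joins steady states in one connected component. Patel, Bapu and Biswas \cite{PBB} extended that method to the one-dimensional memoryless GBH equation with an interior control. They also proved that approximate controllability fails even in arbitrarily long time, and noted that their estimates do not settle the transfer between different components.

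Memory is usually a further obstacle to control: it destroys the null controllability of the heat equation \cite{GI,HP}. Its effect on bistable fronts has been studied in \cite{MR} for a memory term of order zero, and in \cite{LMPS} for a Cattaneo law with small relaxation time. In activator-inhibitor systems, fronts that join the same two states and move in opposite directions are well known \cite{RT,HM}.

\subsection{Contribution and methodology}
Small steady states of \eqref{eq:sys} are locally stable even with $u=0$ (Lemma \ref{lem:rel}). The question left by the local theory is therefore whether the boundary can bring \emph{every} state to them. We prove that memory can make the answer positive in cases where it is negative without memory. The results depend on three assumptions (A1)--(A3), stated in Section \ref{sec:prelim}, none of which involves $\Omega$.

\begin{enumerate}
\item \emph{Switching.} Assumption (A1) is an explicit upper bound on $\delta$, and can be met for all values of the other parameters. Under it, a control with values in $[0,1]$ steers the state $1$ exponentially to $0$, or to a small steady state, on every domain (Theorem \ref{th:switch}).
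\item \emph{Global stabilization.} Under (A1) and (A2), the system is globally exponentially stabilizable around every sufficiently small steady state, on every domain, by controls with values in $[0,1]$. The decay rate does not depend on the domain (Theorem \ref{th:main}).
\item \emph{Memory is responsible.} Under (A3), the transfer from $1$ to $0$ by such controls is impossible on large domains if the memory term is deleted. It is also impossible if that term is replaced by $\delta^{-1}\Delta y$, which leaves the steady states unchanged (Theorem \ref{th:nomem}). For every $\kappa$, the three assumptions hold together on a nonempty open set of parameters (Lemma \ref{lem:param}).
\item \emph{The memory must be long.} For odd $\kappa$, moderate convection and small $\gamma$, the transfer is impossible on large domains when $\delta\ge C\gamma^{1+1/\kappa}$, even with arbitrarily large controls. It is possible when $\delta\le C^{-1}\gamma^{1+1/\kappa}$ (Corollary \ref{cor:phase}).
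\end{enumerate}
A concrete case in which (A1)--(A3) all hold is
\begin{equation}\label{eq:example}
\kappa=1,\quad\eta=1,\quad\beta=12,\quad\gamma=\tfrac1{20},\quad a\sqrt d=10,\quad 300\le 1/\delta\le400 .
\end{equation}
For these values and $f_s=0$, every $y_0\in L^2(\Omega)$ in \eqref{eq:model} can be controlled so that $\|y(t)\|_{L^2}\le Ce^{-\omega t}\|y_0\|_{L^2}$. On a large domain the barrier still exists as a steady state of \eqref{eq:sys}, and the controlled solutions pass through it (Remark \ref{rem:barrier}). We know of no earlier result in which memory removes such an obstruction.

The mechanism can be seen formally at $\delta=0$. On a wave $y=\Phi(\eb\cdot x-ct)$, the memory term equals $-\Phi'/c$. The profile therefore solves the memoryless equation with the speed $c$ replaced by $c-1/c$. Since $c-1/c$ takes every real value for $c>0$, a front that moves backwards without memory can move forwards with it. We construct such a \emph{reversed front} for an explicit range of $\delta>0$ by shooting.

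The front only helps if the state is close to $1$. We bring it there with the constant control $u=1$, a detour in the spirit of Coron's return method \cite{Cor}. In place of the comparison principle, which is not available, we use an energy with the weight $e^{-\mu\,\eb\cdot x}$. This energy shows that no disturbance of the state $1$ can spread upstream, whereas the reversed front invades that state downstream. The convection is what makes these two facts compatible.

Several tools are borrowed. Exponentially weighted energies are standard in the study of fronts \cite{FM,GR}. Our comparison profiles modify the explicit GBH wave of \cite{WZL}. The subsolution in Theorem \ref{th:nomem} follows Fife and McLeod \cite{FM}, and cut-off errors are absorbed by the superlinear damping as in \cite{FZ,PBB}.

\subsection{Organization of paper}
Section \ref{sec:prelim} states the assumptions and shows when they hold. Section \ref{sec:well} deals with weak solutions and proves two energy estimates. The reversed front is constructed in Section \ref{sec:front}. Section \ref{sec:stab} contains the stabilization theorems, and Section \ref{sec:neg} the negative results. We close with some comments in Section \ref{sec:concl}.

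\section{Notations and Preliminaries}\label{sec:prelim}

The symbols $\|\cdot\|$ and $(\cdot,\cdot)$ stand for the norm and the inner product of $L^2(\Omega)$, $L^2(\Omega)^d$ or $\Hc$. We put $V=\{v\in H^1(\Omega):v=0\text{ on }\Gamma_1\}$ and $X^1=(1,0)\in\Hc$. The ball of radius $R$ centered at the origin is $B_R$. On a bounded Lipschitz domain $\mathcal G\subset\R^d$ we use the Gagliardo-Nirenberg inequality in the form
\begin{equation}\label{eq:GN}
\int_{\mathcal G}|w|^{2+4/d}\,dx\le C_{\mathcal G}\|w\|_{L^2(\mathcal G)}^{4/d}\|w\|_{H^1(\mathcal G)}^2 .
\end{equation}

Define $k>0$, $r$ and $M$ by
\begin{equation}\label{eq:k}
(\kappa+1)\eta k^2+\alpha k=\beta,\qquad r=\Big(\frac{\gamma}{\kappa+1}\Big)^{1/\kappa},\qquad M=\max_{y\ge0}\beta y(\gamma-y^\kappa)=\beta\kappa r^{\kappa+1}.
\end{equation}
The maximum is attained at $y=r$. Next, let
\[
\sigma_1=(\kappa+1)\eta k,\qquad\sigma_2=\eta k(1+\kappa r)+\frac\beta k\big(r+r^2+\dots+r^\kappa-\gamma\big),\qquad\sigma=\min\{\sigma_1,\sigma_2\},
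\]
and let $c_*$ be the positive solution of $1/c_*-c_*=\sigma$. None of these numbers depends on $\delta$.

With $S(y)=1+y+\dots+y^{\kappa-1}$, we introduce the polynomials
\[
W(y)=(1-y)g(y)=\beta(y-1)^2S(y)(y^{\kappa+1}-\gamma y),\qquad Q(y)=\int_1^y(s-1)s^\kappa\,ds .
\]
Let $\mu>0$, and let $h:\R\to\R$ be continuous with compact support in $(0,1)$; the choice $h=0$ is allowed. Put $H(y)=\int_1^yh(s)\,ds$. Both $h$ and $H$ are bounded and vanish near $1$, so $|h(y)|\le C|y-1|$ and $|H(y)|\le C(y-1)^2$. For $\alpha'\in\R$, set
\begin{equation}\label{eq:D}
D(y;\alpha')=W(y)+\mu\alpha'Q(y)+2\eta\mu H(y)-\eta\Big(h(y)+\frac\mu2(y-1)\Big)^2-\frac{\mu^2}{4\delta}(y-1)^2 .
\end{equation}
We call $(\mu,h)$ a \emph{dissipative pair for $\alpha'$} if there is $\epsilon>0$ such that $D(y;\alpha')\ge\epsilon(y-1)^2$ for all $y\in\R$. Our assumptions are the following.

\begin{itemize}
\item[(\textbf{A1})] $\delta\le Mc_*^2$.
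\item[(\textbf{A2})] There is a dissipative pair for $\alpha$.
\item[(\textbf{A3})] $\alpha\sqrt\gamma<\big(1-(\kappa+1)\gamma\big)\sqrt{\eta\beta}$.
\end{itemize}
Assumption (A3) is used only for the comparison with the memoryless equation.

\begin{Lemma}\label{lem:param}
$(i)$ For $\kappa=1$, we have $M=\beta\gamma^2/4$ and $\sigma=\eta k(1-\gamma/2)-\alpha\gamma/2$, and \textup{(A2)} holds whenever
\begin{equation}\label{eq:A2one}
9\beta\gamma^2\Big(\eta+\frac1\delta\Big)<(1+2\gamma)\alpha^2 .
\end{equation}

$(ii)$ For every $\kappa\in\N$, the assumptions \textup{(A1)--(A3)} hold together on a nonempty open set of parameters $(\eta,\delta,a,\beta,\gamma)$. They hold for the values \eqref{eq:example}.

$(iii)$ Let $\kappa$ be odd, fix $\eta,\beta,a$ and $\tau>0$, and define
\[
\Theta_\pm=2\sqrt{\eta\beta}\int_0^1\sqrt{y^{\kappa+1}(1-y)(1-y^\kappa)}\,dy\pm\frac{\alpha}{(\kappa+1)(\kappa+2)} .
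\]
If $\sqrt\tau<\Theta_+$ and $\gamma$ is small enough, then \textup{(A2)} holds for all $\delta\ge M/\tau$. If $\sqrt\tau<\Theta_-$, the pair can be chosen dissipative for both $\alpha$ and $-\alpha$.
\end{Lemma}

\begin{proof}
For $h=0$, $\alpha>0$ and $\mu=\nu\beta/\alpha$ with $\nu>0$, we have
\begin{equation}\label{eq:Dzero}
\frac{D(y;\alpha)}{\beta(y-1)^2}=(y^{\kappa+1}-\gamma y)S(y)+\nu Q_1(y)-\frac{m\nu^2}4,\qquad m=\frac{\beta}{\alpha^2}\Big(\eta+\frac1\delta\Big),
\end{equation}
where $Q_1(y)=\int_0^1s\,(1+s(y-1))^\kappa ds$.

$(i)$ The formula for $\sigma$ follows from $r=\gamma/2$ and $\beta/k=2\eta k+\alpha$. Here $Q_1(y)=(2y+1)/6$, so \eqref{eq:Dzero} is a quadratic polynomial in $y$. Its discriminant is $(m+\frac19)\nu^2-\frac23(1+\gamma)\nu+\gamma^2$. This is negative for some $\nu>0$ exactly when $9m\gamma^2<1+2\gamma$, which is \eqref{eq:A2one}.

$(ii)$ For the values \eqref{eq:example} we find $k=1$, $M=3/400$ and $\sigma=29/40<5/6$. Hence $c_*>2/3$ and $Mc_*^2>1/300$. The left side of \eqref{eq:A2one} is at most $108.27$ and the right side is $110$. After squaring, (A3) reads $5<9.72$. All these inequalities are strict, which settles the case $\kappa=1$.

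Let $\kappa\ge2$. There is $\nu>0$ such that the polynomial $y^{\kappa+1}S(y)+\nu Q_1(y)$, whose leading term is $y^{2\kappa}$, is positive on $\R$. For odd $\kappa$ any small $\nu$ works, because $y^{\kappa+1}S(y)>0$ for $y\neq0$ and $Q_1(0)>0$. For even $\kappa$ any large $\nu$ works, because $Q_1>0$ on $\R$. By \eqref{eq:Dzero}, there is $\Lambda=\Lambda(\kappa)>0$ such that (A2) holds when $\gamma<\Lambda$ and $m<\Lambda$.

Now choose $\eta\beta=2\gamma\alpha^2$ and $\beta/\delta=\Lambda\alpha^2/2$. For small $\gamma$, we have $m=2\gamma+\Lambda/2<\Lambda$, and (A3) holds. Since $k\le\beta/\alpha$, we have $\sigma_1\le2(\kappa+1)\gamma\alpha$. Together with $c_*^{-2}\le2+\sigma_1^2$, this gives
\[
\frac{\delta}{Mc_*^2}\le\frac{4\alpha^{-2}+8(\kappa+1)^2\gamma^2}{\Lambda\kappa r^{\kappa+1}} .
\]
The quotient $\gamma^2/r^{\kappa+1}$ is a multiple of $\gamma^{1-1/\kappa}$. So the right side is less than $1$ if we take first $\gamma$ small and then $\alpha$ large. Again all the inequalities are strict.

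$(iii)$ Put $\alpha_1=\alpha$ in the first case and $\alpha_1=-\alpha$ in the second, and let $\alpha'\in[\alpha_1,\alpha]$. Let $W_0=\beta(y-1)^2S(y)y^{\kappa+1}$, which is positive except at $0$ and $1$. Note that $Q(0)=\frac1{(\kappa+1)(\kappa+2)}$. By approximating $-\sqrt{W_0/\eta}$ on $(0,1)$, we can fix $h\le0$ and $\vartheta<1$, independent of $\gamma$, such that
\[
\eta h^2\le\vartheta W_0,\qquad\Theta:=\alpha_1Q(0)+2\eta H(0)>\sqrt\tau .
\]
Take $\mu=2\Theta M/\tau$, so that $\mu^2/(4\delta)\le\Theta^2M/\tau$.

Let $s_0>0$ be so small that $h=0$ on $[-s_0,s_0]$. As $\kappa$ is odd, $\beta(y^{\kappa+1}-\gamma y)\ge-M$ on $\R$. For $|y|\le s_0$ we obtain
\[
D(y;\alpha')\ge M\Big(-1+\frac{2\Theta^2}\tau-\frac{\Theta^2}\tau-Cs_0-CM\Big).
\]
This is positive once $s_0$ is fixed small and $\gamma$ is small. For $|y|\ge s_0$, we have $W_0\ge C^{-1}(y-1)^2(1+y^{2\kappa})$. Since $M\le\beta\gamma$, we also have
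\[
D(y;\alpha')\ge(1-\vartheta)W_0(y)-C\gamma(y-1)^2(1+y^{2\kappa}).
\]
The claim follows for small $\gamma$.
\end{proof}

\section{Well-posedness and Energy Estimates}\label{sec:well}

A control $u$ is \emph{admissible} if $[0,\infty)$ is a finite union of intervals $I$ on each of which $u$ is the trace of a function $U\in C^1(\overline\Omega\times\overline I)$. Jumps in time are allowed. All controls below are admissible.

\begin{Definition}
A \emph{weak solution} of \eqref{eq:sys} is a function $X=(y,p)\in C([0,\infty);\Hc)$ with $X(0)=X_0$ and with the following properties. For each $T>0$,
\[
y\in L^2(0,T;H^1(\Omega))\cap L^{2\kappa+2}(\Omega\times(0,T)).
\]
Moreover $y=u$ on $\Sigma_1$, $p_t=\nabla y-\delta p$, and, in the sense of distributions in time,
\[
\frac d{dt}(y,v)+(\eta\nabla y+p,\nabla v)=\frac\alpha{\kappa+1}(y^{\kappa+1},\partial_{\eb}v)+\int_\Omega\big(g(y)+f_s\big)v\,dx
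\]
for all $v\in V\cap L^{2\kappa+2}(\Omega)$.
\end{Definition}

Two facts will be used repeatedly. First, let $w\in V\cap L^{2\kappa+2}(\Omega)$ and $\rho\in C^1(\overline\Omega)$. Let $F\in C^1(\R)$ satisfy $F(0)=0$ and $|F'(s)|\le C(1+|s|^{\kappa+1})$. Then $F(w)\in W^{1,1}(\Omega)$ has zero trace on $\Gamma_1$, and \eqref{eq:geom} gives
\begin{equation}\label{eq:null}
\int_\Omega\partial_{\eb}\big(\rho F(w)\big)\,dx=0 .
\end{equation}
Second, on a bounded interval $I$, suppose that
\begin{equation}\label{eq:class}
w\in L^2(I;V)\cap L^{2\kappa+2}(\Omega\times I),\qquad w_t\in L^2(I;V')+L^{\frac{2\kappa+2}{2\kappa+1}}(\Omega\times I).
\end{equation}
These two spaces are in duality. The usual mollification in time shows that $w\in C(\overline I;L^2(\Omega))$ and that $\int_\Omega\rho w^2dx$ is absolutely continuous, with derivative $2\langle w_t,\rho w\rangle$. For a weak solution, $y^{\kappa+1}$ is square integrable, so $y-U$ satisfies \eqref{eq:class}. So does $\chi(y-1)$ for $\chi\in C_c^\infty(\Omega)$. The energy identities below therefore hold for every weak solution.

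\begin{Theorem}
For all $X_0\in\Hc$, $f_s\in L^2(\Omega)$ and admissible $u$, the system \eqref{eq:sys} has a weak solution.
\end{Theorem}

\begin{proof}
It suffices to work on a bounded interval on which $u$ is the trace of a single $U$. We use Faedo-Galerkin approximations $y_j=U+w_j$, built on a total sequence of $V\cap L^{2\kappa+2}(\Omega)$. We define $p_j$ by $\partial_tp_j=\nabla y_j-\delta p_j$ and $p_j(0)=p_0$.

Test the two equations with $w_j$ and $p_j$. The terms $(p_j,\nabla w_j)$ cancel, and $(w_j^{\kappa+1},\partial_{\eb}w_j)=0$ by \eqref{eq:null}. Furthermore
\[
|(U+w)^{\kappa+1}-w^{\kappa+1}|\le C(1+|w|^\kappa),\qquad w\,g(U+w)\le C-\tfrac\beta2w^{2\kappa+2}.
\]
Young's inequality then gives
\[
\frac d{dt}\big(\|w_j\|^2+\|p_j\|^2\big)+\eta\|\nabla w_j\|^2+\frac\beta2\|w_j\|_{L^{2\kappa+2}}^{2\kappa+2}\le C\big(1+\|w_j\|^2+\|p_j\|^2\big).
\]
By the resulting bounds, the products of $w_j$ with each fixed basis function are equicontinuous in time. Since $V$ embeds compactly in $L^2(\Omega)$, a subsequence of $(w_j)$ converges strongly in $L^2$ of space-time and almost everywhere. This identifies the weak limits of $y_j^{\kappa+1}$ and $g(y_j)$, and the remaining terms are linear. The limit satisfies \eqref{eq:class}, and hence is continuous in time.
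\end{proof}

We do not need uniqueness, since all our statements concern every weak solution.

\begin{Lemma}\label{lem:rel}
There are $\ve_0\in(0,1)$ and $\omega_1,C_0>0$ independent of $\Omega$, and $\ve_1=\ve_1(\Omega)>0$, with the following property. Let $X$ and $\bar X=(\bar y,\bar p)$ be weak solutions with the same control and with sources $f_s$ and $\bar f_s$. Suppose that $|\bar y|\le2$, and put $E=\|X-\bar X\|^2$. Then, for a.e.\ $t$,
\begin{equation}\label{eq:rel1}
E'\le C_0E+C_0\|f_s-\bar f_s\|^2 .
\end{equation}
For a.e.\ $t$ such that $E(t)<\ve_1$ and $\|\bar y(t)-j\|_{L^\infty}\le\ve_0$ for some $j\in\{0,1\}$, we have
\begin{equation}\label{eq:rel2}
E'\le-2\omega_1E+C_0\|f_s-\bar f_s\|^2 .
\end{equation}
\end{Lemma}

\begin{proof}
Let $w=y-\bar y$. We test the differences of the equations with $w$ and $p-\bar p$ to get
\begin{align*}
\tfrac12E'+\eta\|\nabla w\|^2+\delta\|p-\bar p\|^2&=\frac\alpha{\kappa+1}\big((\bar y+w)^{\kappa+1}-\bar y^{\kappa+1},\partial_{\eb}w\big)\\
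&\quad+\int_\Omega w\big(g(\bar y+w)-g(\bar y)\big)dx+(f_s-\bar f_s,w).
\end{align*}
By \eqref{eq:null}, the first term on the right vanishes when $\bar y$ is replaced by a constant $j\in\{0,1\}$. By the mean value theorem, that term is therefore at most $C\int_\Omega|\bar y-j|(|w|+|w|^\kappa)|\nabla w|\,dx$. Hence
\[
\tfrac12E'+\tfrac\eta2\|\nabla w\|^2+\delta\|p-\bar p\|^2\le\int_\Omega w^2N_j(\bar y,w)\,dx+(f_s-\bar f_s,w),
\]
where
\[
N_j(\bar y,w)=C|\bar y-j|^2(1+w^{2\kappa-2})+\frac{g(\bar y+w)-g(\bar y)}w .
\]
This is a polynomial whose leading term in $w$ is $-\beta w^{2\kappa}$. It is thus bounded above for $|\bar y|\le2$, which proves \eqref{eq:rel1}.

Moreover $N_j(j,0)=g'(j)<0$. So there are $\ve_0$ and $\omega_1\in(0,\delta]$ such that $N_j\le-3\omega_1$ when $|\bar y-j|\le\ve_0$ and $|w|\le\ve_0$. It follows that
\[
w^2N_j(\bar y,w)\le-3\omega_1w^2+C|w|^{2+4/d}\quad\text{for }|\bar y-j|\le\ve_0,\ w\in\R .
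\]
By \eqref{eq:GN}, the integral of the last term is at most $\frac\eta2\|\nabla w\|^2+\omega_1\|w\|^2$ when $E<\ve_1$ and $\ve_1$ is small. Young's inequality for the source term gives \eqref{eq:rel2}.
\end{proof}

\begin{Lemma}\label{lem:weight}
Let $X$ be a weak solution, $w=y-1$ and $0<\lambda<1$, and let $h,H$ be as in Section \ref{sec:prelim}. Let $\rho\ge0$ be a smooth function and $\mb$ a smooth vector field on $\R^d$, and put $\bb=-\nabla\rho/\rho$ on $\{\rho>0\}$. Assume either that $u=1$ and $\mb=\eb$, or that $\rho$ has compact support in $\Omega$. Then
\begin{equation}\label{eq:weight}
\frac12\frac d{dt}\int_\Omega\rho\big(w^2+|p|^2\big)dx+\int_{\Omega\cap\{\rho>0\}}\rho\big(\lambda\eta|\nabla w|^2+\lambda\delta|p|^2+G\big)dx\le\int_\Omega\rho wf_s\,dx,
\end{equation}
where
\[
G=W(y)+\alpha Q(y)\,\bb\cdot\eb+2\eta H(y)(\bb\cdot\mb-\dv\mb)-\frac1{1-\lambda}\Big(\eta\Big|h(y)\mb+\frac w2\bb\Big|^2+\frac{|\bb|^2w^2}{4\delta}\Big).
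\]
\end{Lemma}

\begin{proof}
We test the equations with $\rho w$ and $\rho p$. With $F(w)=\int_0^w(1+s)^{\kappa+1}ds$, we have
\[
y^{\kappa+1}\partial_{\eb}(\rho w)=\partial_{\eb}\big(\rho F(w)\big)+(\kappa+1)Q(y)\,\partial_{\eb}\rho .
\]
The first term on the right has zero integral, by \eqref{eq:null} or by the compact support of $\rho$. So the time derivative in \eqref{eq:weight} equals
\[
\int\rho\Big(-\eta|\nabla w|^2-\delta|p|^2+w\,\bb\cdot(\eta\nabla w+p)-\alpha Q(y)\,\bb\cdot\eb-W(y)+wf_s\Big)dx .
\]
For the same reason,
\[
0=2\eta\int\dv\big(\rho H(y)\mb\big)dx=2\eta\int\rho\Big(h(y)\,\mb\cdot\nabla w-H(y)(\bb\cdot\mb-\dv\mb)\Big)dx .
\]
We add these two expressions and use
\begin{align*}
\eta(2h\mb+w\bb)\cdot\nabla w&\le(1-\lambda)\eta|\nabla w|^2+\frac\eta{1-\lambda}\Big|h\mb+\frac w2\bb\Big|^2,\\
w\,\bb\cdot p&\le(1-\lambda)\delta|p|^2+\frac{|\bb|^2w^2}{4(1-\lambda)\delta}.
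\end{align*}
This gives \eqref{eq:weight}.
\end{proof}

\section{Reversed Travelling Front}\label{sec:front}

Let $c>0$ and $\xi=\eb\cdot x-ct$. The pair $y=\Phi(\xi)$, $p=P(\xi)\eb$ solves the differential equations in \eqref{eq:sys} with $f_s=0$ if and only if
\begin{equation}\label{eq:ode}
\Phi'=q,\qquad\eta q'=\Big(\frac1c-c+\alpha\Phi^\kappa\Big)q-g(\Phi)-\frac\delta cP,\qquad cP'=\delta P-q .
\end{equation}

\begin{Theorem}\label{th:front}
Under \textup{(A1)}, there are $c\ge c_*>0$ and a solution of \eqref{eq:ode} on $\R$ such that
\[
\Phi'>0,\qquad\Phi(-\infty)=0,\qquad\Phi(+\infty)=1,\qquad P(\pm\infty)=0 .
\]
\end{Theorem}

At each fixed point $x$, this wave passes from $1$ to $0$ as $t$ increases.

\begin{proof}
\emph{The shooting problem.} The eigenvalues of \eqref{eq:ode} at the equilibrium $(1,0,0)$ are the roots of
\[
\chi(\nu)=(\delta-c\nu)\big(\eta\nu^2+(c-\alpha)\nu+g'(1)\big)+\nu^2 .
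\]
We have $\chi(\mp\infty)=\pm\infty$ and $\chi(0)<0<\chi(\delta/c)$. So there is one negative root $\nu_c$, and there are two positive roots. The stable manifold is a curve tangent to $(-1,-\nu_c,-\nu_c/(\delta-c\nu_c))$. We follow the branch on which $\Phi<1$ and $q>0$ for large $\xi$. By the stable manifold theorem with parameters, this solution can be normalized, locally in $c$, so that it depends continuously on $c$ and has these signs on a common half-line.

Let $(\xi_c,\infty)$ be the largest half-line on which the solution exists with $\Phi>0$ and $q>0$. On it,
\begin{equation}\label{eq:P}
P(\xi)=\frac1c\int_0^\infty e^{-\delta s/c}q(\xi+s)\,ds,\qquad\text{so that}\qquad0<P<\frac{1-\Phi}c .
\end{equation}
We may also regard $q$ and $P$ there as functions of $y=\Phi$. Then \eqref{eq:ode} and \eqref{eq:P} give $|d(q^2)/dy|\le C(1+q)$, and $q\to0$ as $y\to1$. Therefore
\begin{equation}\label{eq:lip}
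q\le C,\qquad\Big|\frac{d(q^2)}{dy}\Big|\le C,\qquad\frac{dP}{dy}\ge-\frac1c,
\end{equation}
with $C$ locally uniform in $c$. In particular, the solution extends beyond $\xi_c$ if $\xi_c$ is finite. Define
\[
\mathcal O=\{c>0:\xi_c>-\infty,\ q(\xi_c)>0\},\qquad\mathcal U=\{c>0:\xi_c>-\infty,\ q(\xi_c)=0\}.
\]

\smallskip\noindent\emph{Both sets are open.} For $c\in\mathcal O$, the function $\Phi$ crosses zero transversally at $\xi_c$ while $q>0$. Hence $\mathcal O$ is open.

Let $c\in\mathcal U$. At $\xi_c$ we have $0\le\eta q'=-g(\Phi)-\delta P/c$ and $P>0$, so $\Phi(\xi_c)>0$. If $q'(\xi_c)=0$, differentiating \eqref{eq:ode} gives $\eta q''(\xi_c)=-\delta^2P(\xi_c)/c^2<0$. This contradicts $q>0$ to the right of $\xi_c$. Thus $q$ crosses zero transversally while $\Phi>0$, and $\mathcal U$ is open.

\smallskip\noindent\emph{Large speeds belong to $\mathcal O$.} Suppose that $c-1/c>\alpha+\eta+\beta\kappa$. Then $\chi(-1)<0$, so $\nu_c<-1$, and $q>1-\Phi$ for large $\xi$. If there were a largest $\xi>\xi_c$ with $q=1-\Phi$, we would have $(q+\Phi)'\ge0$ at that point. But $|g(y)|\le\beta\kappa(1-y)$ on $[0,1]$, so at that point
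\[
\eta(q+\Phi)'\le\Big(\frac1c-c+\alpha+\beta\kappa+\eta\Big)q<0 .
\]
Hence $q>1-\Phi$ on $(\xi_c,\infty)$. It follows that $\xi_c$ is finite and $q(\xi_c)>0$.

\smallskip\noindent\emph{The speed $c_*$ does not belong to $\mathcal O$.} By \eqref{eq:k}, the function
\[
\tilde g(y)=g(y)+M(1-y^\kappa)=\beta(1-y^\kappa)\big(y^{\kappa+1}-r^{\kappa+1}-\gamma(y-r)\big)
\]
is nonnegative on $[0,1]$. Consider the two profiles
\[
q_1(y)=k(1-y^\kappa)\big(y-r^{\kappa+1}y^{-\kappa}\big),\qquad q_2(y)=k(1-y^\kappa)(y-r).
\]
They are positive on $(r,1)$ and vanish at both ends. On $(r,1)$ we have $\tilde g/q_1\le\beta y^\kappa/k$. Using $\beta/k=(\kappa+1)\eta k+\alpha$, we compute
\begin{align*}
\eta q_1'-\alpha y^\kappa+\frac{\tilde g}{q_1}&\le\eta k\Big(1+\kappa\Big(\frac ry\Big)^{\kappa+1}\Big)\le\sigma_1,\\
\eta q_2'-\alpha y^\kappa+\frac{\tilde g}{q_2}&=\eta k\big(1+\kappa ry^{\kappa-1}\big)+\frac\beta k\Big(\sum_{j=1}^\kappa r^jy^{\kappa-j}-\gamma\Big)\le\sigma_2 .
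\end{align*}
So one of the two profiles, which we call $\bar q$, satisfies $\eta\bar q'\le\sigma+\alpha y^\kappa-\tilde g/\bar q$ on $(r,1)$.

Suppose that $c_*\in\mathcal O$. Then $q$ is a positive function of $y\in[0,1)$. By \eqref{eq:P} and (A1), we have $\delta P/c_*<M(1-y)\le M(1-y^\kappa)$. Consequently
\[
\eta\frac{dq}{dy}>\sigma+\alpha y^\kappa-\frac{\tilde g}q .
\]
Wherever $q>\bar q$ in $(r,1)$, we get $\eta\frac d{dy}(q-\bar q)>\tilde g\,(1/\bar q-1/q)\ge0$. Since $q(r)>0=\bar q(r)$, the difference $q-\bar q$ is positive and increasing on all of $(r,1)$. This is impossible, because it tends to $0$ as $y\to1$.

\smallskip\noindent\emph{A connecting orbit.} Let $c=\sup\{c'\ge c_*:c'\notin\mathcal O\}$, which is finite. Since $\mathcal O$ and $\mathcal U$ are open and disjoint, $c$ belongs to neither. Thus $\xi_c=-\infty$, and $\Phi$ has a limit $\Phi_-\in[0,1)$ at $-\infty$. The function $q$ is integrable and has a bounded derivative, so $q(-\infty)=0$. Then $P(-\infty)=0$ by \eqref{eq:P}, and $g(\Phi_-)=0$ by \eqref{eq:ode}. Hence $\Phi_-=0$ or $\Phi_-=\theta:=\gamma^{1/\kappa}$.

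\smallskip\noindent\emph{The limit is not $\theta$.} Suppose that $\Phi_-=\theta$. The total flux $J=\eta q+P$ is positive, tends to $0$ at $-\infty$, and satisfies
\begin{equation}\label{eq:J}
J'=(\alpha\Phi^\kappa-c)q-g(\Phi).
\end{equation}
If $c\ge\alpha\gamma$, then $J'\le(\Phi^\kappa-\gamma)\big(\alpha q-\beta\Phi(1-\Phi^\kappa)\big)<0$ near $-\infty$, which is a contradiction.

If $c<\alpha\gamma$, take speeds $c^j\downarrow c$. They belong to $\mathcal O$, and we regard the corresponding $q^j,P^j,J^j$ as functions of $y\in[0,1)$. Choose $\theta'\in(0,\theta)$ with $\alpha(\theta')^\kappa>c$. Since $g<0$ on $(0,\theta)$ and $J^j(\theta')>0$, the identity \eqref{eq:J} yields
\[
\liminf_{j\to\infty}J^j(\theta)\ge\int_{\theta'}^\theta(\alpha y^\kappa-c)\,dy>0 .
\]
On the other hand, for fixed $y\in(\theta,1)$, the bounds \eqref{eq:lip} give
\[
q^j(\theta)^2\le q^j(y)^2+C(y-\theta),\qquad P^j(\theta)\le P^j(y)+\frac{y-\theta}c .
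\]
By continuous dependence, $(q^j(y),P^j(y))\to(q(y),P(y))$. Letting $j\to\infty$ and then $y\downarrow\theta$, we find $J^j(\theta)\to0$. This contradiction shows that $\Phi_-=0$.
\end{proof}

\section{Stabilization of Nonlinear System}\label{sec:stab}

In this section, $(\Phi,P,c)$ is the front of Theorem \ref{th:front}. We measure the size of a steady state by
\[
[y_\infty]=\|f_s\|+\|y_\infty\|_{H^1}+\|y_\infty\|_{L^\infty}.
\]
The basic case $f_s=0$, $y_\infty=0$ satisfies all the smallness conditions below. Our main result is the following.

\begin{Theorem}\label{th:main}
Assume \textup{(A1)} and \textup{(A2)}. There is $\omega>0$ such that, for every bounded Lipschitz domain satisfying \eqref{eq:geom}, there are $\ve_*,C>0$ with the following property. Let $y_\infty$ be a steady state with $[y_\infty]\le\ve_*$. Then every $X_0\in\Hc$ admits a control with $0\le u\le1$ for which all weak solutions of \eqref{eq:sys} satisfy
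\[
\|X(t)-X_\infty\|\le Ce^{-\omega t}\|X_0-X_\infty\|,\qquad t\ge0 .
\]
If $X_0$ is close to $X_\infty$, the control is $u=0$. Otherwise it is
\begin{equation}\label{eq:control}
u(x,t)=\begin{cases}1,&0\le t<T,\\ \Phi\big(\eb\cdot x+\ell-c(t-T)\big),&T\le t<T+T_1,\\0,&t\ge T+T_1,\end{cases}
\end{equation}
where $\ell$ and $T_1$ do not depend on $X_0$, and $T\le C\log(2+\|X_0\|)$.
\end{Theorem}

The last two phases of \eqref{eq:control} need only (A1). We treat them first.

\begin{Theorem}\label{th:switch}
Assume \textup{(A1)}. For every bounded Lipschitz domain satisfying \eqref{eq:geom}, there are $\ve,\ell,T_1,C>0$ with the following property. If $[y_\infty]\le\ve$ and $\|X_0-X^1\|\le\ve$, then every weak solution with the control \eqref{eq:control} and $T=0$ satisfies
\[
\|X(t)-X_\infty\|\le Ce^{-\omega_1t},\qquad t\ge0 .
\]
\end{Theorem}

\begin{proof}
We use the constants of Lemma \ref{lem:rel} and take $\ve\le\ve_0$. That lemma, with $\bar X=X_\infty$ and $\bar f_s=f_s$, shows the following. If $u=0$ for $t\ge t_0$ and $\|X(t_0)-X_\infty\|^2<\ve_1$, then
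\begin{equation}\label{eq:local}
\|X(t)-X_\infty\|\le e^{-\omega_1(t-t_0)}\|X(t_0)-X_\infty\|,\qquad t\ge t_0 .
\end{equation}

Let $\bar X_\ell(t)=(\Phi,P\eb)(\eb\cdot x+\ell-ct)$. Its flux is parallel to $\eb$. By \eqref{eq:geom}, it is a weak solution with zero source, whose control is its own trace. Since $\Omega$ is bounded, there is a time interval $I_\ell$, of length $T_0$ \emph{independent of $\ell$}, outside which the first component of $\bar X_\ell(t)$ is uniformly within $\ve_0$ of $1$ or of $0$.

Put $E=\|X-\bar X_\ell\|^2$ on $[0,T_1]$. As long as $E<\ve_1$, we can use \eqref{eq:rel1} on $I_\ell$ and \eqref{eq:rel2} elsewhere. Gronwall's inequality gives
\begin{equation}\label{eq:track}
E(t)\le e^{(C_0+2\omega_1)T_0}\Big(E(0)+\frac{C_0}{2\omega_1}\|f_s\|^2\Big)\le C_1\big(E(0)+\|f_s\|^2\big),
\end{equation}
where $C_1$ depends neither on $\ell$ nor on $T_1$.

We now fix the constants in order. First, choose $\ve$ so small that $5C_1\ve^2\le\ve_1/16$ and that $[y_\infty]\le\ve$ implies $\|X_\infty\|^2\le\ve_1/16$. Next, choose $\ell$ so large that $\|\bar X_\ell(0)-X^1\|\le\ve$. Finally, choose $T_1$ so large that $\|\bar X_\ell(T_1)\|^2\le\ve_1/16$; this is possible because $c>0$.

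Then $E(0)\le4\ve^2$. By \eqref{eq:track} and continuity, $E\le\ve_1/16$ on $[0,T_1]$. In particular, $X$ is uniformly bounded on that interval, and $\|X(T_1)-X_\infty\|\le\frac34\sqrt{\ve_1}$. We conclude by \eqref{eq:local} with $t_0=T_1$.
\end{proof}

The next lemma deals with the first phase, for data of any size.

\begin{Lemma}\label{lem:reset}
Assume \textup{(A2)}. There are $\omega_2>0$, independent of $\Omega$, and $C_2=C_2(\Omega)\ge1$ such that every weak solution with $u=1$ satisfies
\[
\|X(t)-X^1\|\le C_2\big(e^{-\omega_2t}\|X_0-X^1\|+\|f_s\|\big),\qquad t\ge0 .
\]
\end{Lemma}

\begin{proof}
Let $(\mu,h)$ be a dissipative pair for $\alpha$, with constant $\epsilon$. We apply Lemma \ref{lem:weight} with $\rho=e^{-\mu\,\eb\cdot x}$ and $\mb=\eb$, so that $\bb=\mu\eb$. Comparing $G$ with \eqref{eq:D}, we find
\[
G\ge D(y;\alpha)-C\lambda w^2\ge\tfrac\epsilon2w^2
\]
for a small $\lambda$ independent of $\Omega$. Hence $E=\int_\Omega\rho(w^2+|p|^2)dx$ satisfies
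\[
E'\le-2\omega_2E+C\int_\Omega\rho f_s^2\,dx,\qquad\omega_2=\min\{\epsilon/4,\lambda\delta\}.
\]
The result follows because $\rho$ and $1/\rho$ are bounded on $\Omega$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Let $\ve,\ell,T_1$ be given by Theorem \ref{th:switch}. Set $\ve_*=\ve/(2C_2)$, $\omega=\min\{\omega_1,\omega_2\}$ and $Z=\|X_0-X_\infty\|$. If $Z^2<\ve_1$, we take $u=0$ and use \eqref{eq:local}.

Suppose that $Z^2\ge\ve_1$. Then $\|X_0-X^1\|\le Z+\|X_\infty-X^1\|\le C_3Z$, with $C_3$ independent of $X_0$. Define
\[
C_4=\max\big\{2C_2C_3/\ve,\ \ve_1^{-1/2}\big\},\qquad T=\frac1{\omega_2}\log(C_4Z)\ge0,
\]
and use the control \eqref{eq:control}. For $t\le T$ we have $1\le C_4Ze^{-\omega_2t}$, so Lemma \ref{lem:reset} gives
\[
\|X(t)-X_\infty\|\le C\big(e^{-\omega_2t}Z+1\big)\le Ce^{-\omega t}Z .
\]
The same lemma gives $\|X(T)-X^1\|\le\ve$. Theorem \ref{th:switch}, applied from time $T$, then shows that for $t\ge T$,
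\[
\|X(t)-X_\infty\|\le Ce^{-\omega(t-T)}\le Ce^{-\omega t}e^{\omega_2T}=CC_4e^{-\omega t}Z .
\]
This proves \eqref{eq:goal}.
\end{proof}

\begin{Remark}
The switch can be triggered by feedback. One may take for $T$ the first time at which $\|X(t)-X^1\|\le\ve$. This time is at most the one used above, and the proof is unchanged. On a cylinder with axis $\one$ and ends perpendicular to it, the control \eqref{eq:control} is constant on each end. It then consists of two scalar inputs.
\end{Remark}

\section{Lack of Stabilizability without Long Memory}\label{sec:neg}

In this section $f_s=0$. We fix a smooth function $\psi$ on $\R^d$ such that $|\nabla\psi|\le1$ and $\psi(x)=|x|$ for $|x|\ge1$. By translation, the balls below may have any center.

We begin with the memoryless equation
\begin{equation}\label{eq:nomem}
y_t=\eta'\Delta y-\alpha y^\kappa\partial_{\eb}y+g(y),
\end{equation}
under the boundary conditions of \eqref{eq:model}. The choice $\eta'=\eta$ deletes the memory, and the choice $\eta'=\eta+1/\delta$ preserves the steady states. The following is the barrier of \cite{PTZ,RZ}, adapted to the presence of convection.

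\begin{Theorem}\label{th:nomem}
Assume \textup{(A3)} and let $\eta'\ge\eta$. There are $R_0>0$ and a nonzero continuous function $\underline y$, supported in $B_{R_0}$ and with $0\le\underline y<1$, such that the following holds. If $\overline{B_{R_0}}\subset\Omega$, $\underline y\le y_0\le1$ and $0\le u\le1$, then every weak solution of \eqref{eq:nomem} satisfies $y(t)\ge\underline y$ for all $t\ge0$.
\end{Theorem}

\begin{proof}
Since (A3) is preserved when $\eta$ increases, we may assume that $\eta'=\eta$. By \eqref{eq:k}, (A3) is equivalent to $k>\sqrt{\beta\gamma/\eta}$. So the function $q_0(y)=ky(1-y^\kappa)$ satisfies
\[
\eta q_0'-\alpha y^\kappa+\frac g{q_0}=\eta k-\frac{\beta\gamma}k=:2\epsilon>0\quad\text{on }(0,1).
\]
Let $\phi_0:\R\to(0,1)$ solve $\phi_0'=q_0(\phi_0)$. For $L,\varsigma>0$, put
\[
\phi=\phi_0(L-\psi(x)),\qquad v=\phi-\varsigma,\qquad\mathcal Nv=\eta\Delta v-\alpha v^\kappa\partial_{\eb}v+g(v).
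\]
Fix $R_1\ge1$ with $\eta(d-1)/R_1\le\epsilon$. At points where $|x|\ge R_1$ and $v\ge0$, we have
\[
\mathcal Nv\ge\epsilon q_0(\phi)+g(\phi-\varsigma)-g(\phi).
\]
The right side is positive if $\varsigma$ is small, independently of $L$. Indeed, $g$ is decreasing near $0$ and near $1$, and $q_0$ has a positive lower bound away from these two points. Fix such a $\varsigma$, with $g(1-\varsigma)>0$. As $L\to\infty$, we have $v\to1-\varsigma$ in $C^2(\overline{B_{R_1}})$. For large $L$, therefore, $\mathcal Nv>0$ on the whole compact set $\{v\ge0\}$. We put $\underline y=\max\{v,0\}$, and choose $R_0$ such that $B_{R_0}$ contains this set.

Testing \eqref{eq:nomem} with $\max\{y-1,0\}$ and with $\min\{y,0\}$, and using \eqref{eq:null} and Gronwall's inequality, we get $0\le y\le1$. Hence $z=\max\{v-y,0\}$ is supported in $\{v\ge0\}$. Testing with $z$ and using $\mathcal Nv>0$ there, we obtain
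\[
\frac12\frac d{dt}\|z\|^2+\eta\|\nabla z\|^2\le C\|z\|\|\nabla z\|+C\|z\|^2 .
\]
Since $z(0)=0$, it follows that $z=0$.
\end{proof}

\begin{Remark}\label{rem:barrier}
In Theorem \ref{th:nomem}, take $\eta'=\eta+1/\delta$, $y_0=1$ and $u=0$. By comparison, the solution is nonincreasing in time. Its limit $\tilde y\ge\underline y$ solves \eqref{eq:steady}. Thus, under \textup{(A1)--(A3)}, the system with memory has the nonzero equilibrium $(\tilde y,\delta^{-1}\nabla\tilde y)$ on every domain containing a large ball. In particular, the control $u=0$ does not stabilize it globally. Yet the solution of Theorem \ref{th:switch} that starts from $y_0=1\ge\tilde y$ tends to $0$, although its control is nonnegative.
\end{Remark}

We now return to the equation with memory, and impose no bound on the control.

\begin{Theorem}\label{th:short}
Suppose that one pair $(\mu,h)$ is dissipative for both $\alpha$ and $-\alpha$. There are $R_0,C>0$, independent of $\Omega$, such that the following holds. Let $R\ge R_0$, $\overline{B_R}\subset\Omega$ and $X_0=X^1$ on $B_R$. Then, for every control, every weak solution of \eqref{eq:sys} satisfies
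\[
\|y(t)-1\|_{L^2(B_1)}^2\le CR^{d-1}e^{-\mu R},\qquad t\ge0 .
\]
\end{Theorem}

\begin{proof}
Since $D$ is affine in $\alpha'$, there is $\epsilon\in(0,1)$ such that $D(y;\alpha')\ge\epsilon w^2$ for all $|\alpha'|\le\alpha$, where $w=y-1$. Choose $\zeta\in C_c^\infty(B_R)$ with $0\le\zeta\le1$, $|\nabla\zeta|\le2$ and $\zeta=1$ on $B_{R-1}$. We apply Lemma \ref{lem:weight} with
\[
\rho=\zeta^4e^{-\mu\psi},\qquad\mb=\nabla\psi,\qquad\bb=\mu\mb-4\frac{\nabla\zeta}\zeta .
\]
We bound $G$ from below in three regions. The numbers $\lambda\le\frac12$ and $R_1\ge1$ are fixed independently of $R$, and $R\ge R_1+1$. We shall use the inequalities
\begin{equation}\label{eq:growth}
W(y)\ge\tfrac\beta2w^{2\kappa+2}-Cw^2,\qquad|Q(y)|\le C\big(w^2+|w|^{\kappa+2}\big).
\end{equation}

\smallskip\noindent\emph{The region $R_1\le|x|\le R-1$.} Here $|\mb|=1$, $\bb=\mu\mb$ and $|\dv\mb|\le(d-1)/R_1$. For small $\lambda$ and large $R_1$,
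\[
G\ge D(y;\alpha\,\mb\cdot\eb)-C\big(\lambda+R_1^{-1}\big)w^2\ge\tfrac\epsilon2w^2 .
\]

\smallskip\noindent\emph{The region $|x|<R_1$.} Here $|\bb|\le\mu$. For $y$ in a neighborhood of $1$ we have $h(y)=H(y)=0$, and therefore
\[
G\ge\min_\pm D(y;\pm\alpha)-C\lambda w^2\ge\tfrac\epsilon2w^2
\]
for small $\lambda$. For all $y$, the bounds \eqref{eq:growth} give $G\ge-Cw^2$. Together, these imply $G\ge\frac\epsilon2w^2-C|w|^{2+4/d}$.

\smallskip\noindent\emph{The region $R-1<|x|<R$.} Where $\zeta>0$, we have $|\bb|\le C/\zeta$. By \eqref{eq:growth} and Young's inequality,
\[
G\ge\tfrac\beta2w^{2\kappa+2}-C\zeta^{-2}w^2-C\zeta^{-1}|w|^{\kappa+2}\ge w^2-C\zeta^{-2-2/\kappa}\ge w^2-C\zeta^{-4}.
\]
The integral of $\rho\zeta^{-4}$ over this region is at most $CR^{d-1}e^{-\mu R}$.

\smallskip
Let $E=\int_\Omega\rho(w^2+|p|^2)dx$. On $B_{R_1}$, the weight $\rho$ has positive upper and lower bounds independent of $R$. Combining the three estimates with \eqref{eq:weight} and \eqref{eq:GN}, we find $\epsilon',C'>0$, independent of $R$, such that
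\[
E'+\epsilon'E+\big(\epsilon'-C'E^{2/d}\big)\|w\|_{H^1(B_{R_1})}^2\le C'R^{d-1}e^{-\mu R}.
\]
Since $E(0)=0$, we have $E(t)\le(C'/\epsilon')R^{d-1}e^{-\mu R}$ as long as $C'E^{2/d}\le\epsilon'$. For large $R$, a continuity argument shows that this holds for all $t\ge0$.
\end{proof}

\begin{Corollary}\label{cor:phase}
Let $\kappa$ be odd and $f_s=0$. Fix $\eta,\beta,a$, let $\Theta_\pm$ be as in Lemma \ref{lem:param}, and put $\Theta_*=\frac12\big(\eta k+\sqrt{\eta^2k^2+4}\big)$. For each $\tau>0$, the following statements hold when $\gamma$ is small enough.
\begin{itemize}
\item[$(a)$] If $\sqrt\tau<\Theta_-$ and $\delta\ge M/\tau$, then no control steers $X^1$ asymptotically to $0$ on a domain containing a sufficiently large ball.
\item[$(b)$] If $\sqrt\tau>\Theta_*$ and $\delta\le M/\tau$, then a control with values in $[0,1]$ steers $X^1$ exponentially to $0$ on every domain satisfying \eqref{eq:geom}.
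\item[$(c)$] If $\Theta_*<\sqrt\tau<\Theta_+$ and $\delta=M/\tau$, then \eqref{eq:sys} is globally exponentially stabilizable around $0$ on every such domain.
\end{itemize}
In particular, if $\Theta_->0$, the memory length needed to cross the barrier on all domains has the exact order $\gamma^{-1-1/\kappa}$ as $\gamma\to0$.
\end{Corollary}

\begin{proof}
As $\gamma\to0$, we have $\sigma\to\eta k$, and so $1/c_*\to\Theta_*$. Hence (A1) holds in the cases $(b)$ and $(c)$. The three statements now follow from Lemma \ref{lem:param}$(iii)$ and Theorems \ref{th:short}, \ref{th:switch} and \ref{th:main}. Finally, $M$ is a constant multiple of $\gamma^{1+1/\kappa}$.
\end{proof}

\begin{Remark}
The two extreme behaviors can occur in one equation as only $\delta$ varies. Let $\kappa=1$, $\eta\beta=15$ and $a\sqrt d=7$. Then $\eta k=3/2$, $c_*\ge1/2$ and $\Theta_\pm=(2\sqrt{15}\pm7)/6$, so that $\Theta_+^2>6$ and $\Theta_-^2>1/68$. Let $\gamma$ be small. If $\beta\gamma^2/24\le\delta\le\beta\gamma^2/16$, the system is globally exponentially stabilizable around $0$ on every domain satisfying \eqref{eq:geom}. If $\delta\ge17\beta\gamma^2$, no control brings $X^1$ to $0$ on a domain containing a sufficiently large ball.
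\end{Remark}

\section{Comments and Conclusion}\label{sec:concl}

For a scalar parabolic equation, a steady state can block all constrained boundary controls. We have shown that this is no longer so in the presence of memory. A long memory creates a front that runs in the reverse direction, and the boundary can launch it. When the convection also keeps disturbances from spreading upstream, the three-phase control \eqref{eq:control} stabilizes all initial data, on domains of any size. This control uses no eigenfunctions, and the argument places no restriction on $\kappa$ in terms of $d$.

The results have limits. The geometry is restricted by \eqref{eq:geom}, the rate $\omega$ cannot be prescribed, and the admissible size of a nonzero target depends on $\Omega$. Theorem \ref{th:switch} holds for all $a\ge0$ and all sufficiently small $\delta$, but Theorem \ref{th:main} also needs (A2). When $a=0$, Theorems \ref{th:switch} and \ref{th:short} show that (A1) and (A2) exclude each other. We do not know whether global stabilizability on all domains holds for every sufficiently small $\delta$, with or without convection. Nor do we know the sharp constant in the transition of Corollary \ref{cor:phase}.

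\end{document}
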